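\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}

\title{Locking of extended finite element methods for optimal control problems with a straight Dirichlet crack, and the cost of removing it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two conforming linear extended finite element methods of Wang, Yang and Xie for distributed control of the Poisson equation. The domain is a convex polygon with a straight Dirichlet edge crack. Suppose that the crack cuts a quasi-uniform mesh nondegenerately and avoids its vertices. Then, for an open dense set of data and any enrichment radius, the combined $L^2$ error of state and co-state has exact order $h$ instead of $h^2$. So does the control error, unless the constraints are active almost everywhere.

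We then allow $m\le h^{-2}$ further conforming enrichment functions, independent of the data. For constant control bounds $u_0<u_1$ and data in a large ball of $L^2$, the best worst-case control error has order $h^2+h/(m+1)$ if $0\in[u_0,u_1]$. If $0\notin[u_0,u_1]$, then for the method with a cut-off function, order $\log(1/h)$ functions are necessary and sufficient for a second order control. The state still needs order $1/h$ functions.
\end{abstract}

\section{Introduction}
This paper concerns the control problem
\begin{equation}\label{ocp}
\min\ \frac12\int_\Omega(y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx
\end{equation}
over all $(y,u)\in H^1_0(\Omega)\times L^2(\Omega)$ satisfying
\begin{equation}\label{state}
-\Delta y=u+f\ \text{ in }\Omega,\qquad u_0\le u\le u_1\ \text{ a.e. in }\Omega .
\end{equation}
Here $\alpha>0$ and $f,y_d,u_0,u_1\in L^2(\Omega)$, with $u_0\le u_1$. The domain is $\Omega=Q\setminus\Gamma$, where $Q$ is a bounded open convex polygon, $(0,0)\in Q$, $(-1,0)\in\partial Q$, and $\Gamma=[-1,0]\times\{0\}$ is the crack.

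The singularity at the crack tip lowers the order of linear finite elements. Graded meshes are one remedy for control problems in non-convex domains \cite{ARW}. The extended finite element method (XFEM) \cite{BB} enriches the space instead, and lets the crack run through the elements. Nicaise, Renard and Chahine \cite{NRC} proved its optimal order for a crack carrying a natural boundary condition. Wang, Yang and Xie \cite{WYX} intersect these spaces with $H_0^1(\Omega)$ and combine them with variational discretization \cite{Hinze}. Their Theorem 4.2 states errors of order $h^2$ in $L^2$ and $h$ in $H^1$.

Dirichlet conditions on an unfitted boundary are, however, known to cause locking \cite{MBT,LB}. Upper bounds of order $h^{1/2}$ in $H^1$ and $h$ in $L^2$ for a method on unfitted meshes are proved in \cite{Ram}. Locking can be avoided by giving up conformity \cite{LB,LN}, and Nitsche's method has been used for unfitted control problems with interfaces \cite{WYX2}. We do not know of earlier lower bounds for the control error under locking, or for the amount of conforming enrichment needed to remove it.

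We prove the following for quasi-uniform meshes that satisfy the cutting condition (B) of Section 3 and have no vertex on the crack.
\begin{enumerate}
\item Both methods of \cite{WYX} lose exactly half of the stated orders for an open dense set of data. This remains so if every node is enriched with the singular function. The control alone has error of exact order $h$ if the inactive set has positive measure (Theorem \ref{th1}). Hence \cite[Theorem 4.2]{WYX} does not hold for unfitted Dirichlet cracks.
\item Let $u_0<u_1$ be constants and let the data range over a large ball of $L^2$. The least number of functions in $H^1_0(\Omega)$ that must be added, independently of the data, to obtain an $L^2$ error $O(h^2)$ has the following order (Theorem \ref{th2}).
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & $0\in[u_0,u_1]$ & $0\notin[u_0,u_1]$\\\hline
state & $1/h$ & $1/h$\\\hline
control & $1/h$ & $\log(1/h)$\\\hline
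\end{tabular}
\end{center}
Sufficiency of $\log(1/h)$ is proved only for the XFEM with a cut-off function. All other assertions hold for both methods.
\end{enumerate}
Unless the enrichment area covers the whole crack, the lower bounds in the table extend to every quasi-uniform mesh, if vertices on the crack are counted as added functions. The gain in the last entry comes from the constraint being active near the crack. Active constraints at re-entrant corners play a related role in Dirichlet boundary control \cite{AMPR}.

Section 2 collects notation and regularity. Section 3 defines the spaces and proves upper and lower bounds for their Ritz projections. Section 4 contains the two theorems on the control problem, and Section 5 gives examples.

\section{Preliminary}
We write $\|\cdot\|_{k,A}$ and $|\cdot|_{k,A}$ for the norm and seminorm of $H^k(A)$, omitting $A=\Omega$. The $L^2(\Omega)$ product is $(\cdot,\cdot)$, and $a(z,v):=(\nabla z,\nabla v)$. Put
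\[
Q^\pm:=Q\cap\{\pm x_2>0\},\qquad \Sigma_t:=\{x\in\Omega:\dist(x,\Gamma)<t\}.
\]
We fix a closed segment $\gamma\subset(-1,0)\times\{0\}$ of positive length. The traces of $\partial z/\partial x_2$ on $\gamma$ from $Q^\pm$ are denoted by $\partial_2^\pm z$.

The constants $c,C>0$ and those hidden in $\lesssim$ and $\asymp$ may depend on fixed parameters such as $Q,\gamma,\alpha,u_0,u_1$ and the mesh regularity. They do not depend on the individual mesh, on its size $h$, or on the added functions and their number. We always assume $h\le h_0$, where $h_0$ has the same dependence as the constants.

Let $G:L^2(\Omega)\to H_0^1(\Omega)$ be the inverse of $-\Delta$, and let $X$ be its range, with norm $\|z\|_X:=\|\Delta z\|_0$. The singular function is
\[
S(x):=\operatorname{Re}\sqrt{x_1+\mathrm ix_2}=\sqrt{(|x|+x_1)/2}.
\]
It vanishes on $\Gamma$ and is even in $x_2$. Let $\chi\in W^{2,\infty}$ be a radial cut-off function, equal to $1$ near the tip and compactly supported in $Q$. By \cite{Gris} (see also \cite[(2.5)]{WYX}), every $z\in X$ has a decomposition
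\begin{equation}\label{reg}
z=K_z\chi S+z_r,\qquad z_r\in X_2:=H^2(\Omega)\cap H_0^1(\Omega),\qquad |K_z|+\|z_r\|_2\lesssim\|z\|_X .
\end{equation}
Since $H^2(Q^\pm)\subset C^{0,1/2}(\overline{Q^\pm})$, this gives
\begin{equation}\label{hold}
|z(x)|\lesssim\dist(x,\Gamma)^{1/2}\|z\|_X .
\end{equation}

With $P(v):=\min\{u_1,\max\{u_0,v\}\}$, the unique solution of \eqref{ocp}--\eqref{state} and its co-state $p$ are characterized by
\begin{equation}\label{opt}
y=G(u+f),\qquad p=G(y-y_d),\qquad u=P(-p/\alpha).
\end{equation}

\begin{rem}\label{data}
Every pair $(y,p)\in X\times X$ solves \eqref{opt} for the data
\[
f=-\Delta y-P(-p/\alpha),\qquad y_d=y+\Delta p .
\]
The solution also depends continuously on the data. So $(f,y_d)\mapsto(y,p)$ is a homeomorphism of $L^2(\Omega)^2$ onto $X^2$, and we may specify a problem by giving $(y,p)$.
\end{rem}

\section{XFEM for state and co-state equations}
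\subsection{Formulations of XFEM}
Let $\mathcal T_h$ be a conforming triangulation of $Q$ whose triangles have diameter at most $h$ and inradius $\gtrsim h$. Let $a_i$ be its vertices, $\varphi_i$ the hat functions and $I_h$ the nodal interpolation. Let $\Theta_H$ be the set of vertices whose patch is completely cut by $\Gamma$, let $H:=\operatorname{sign}x_2$, and fix an enrichment radius $r_s>0$. With
\[
W_h:=\operatorname{span}\{\varphi_i\}+\operatorname{span}\{\varphi_iH:a_i\in\Theta_H\},
\]
the spaces of \cite{WYX} are
\begin{align*}
V_h^1&:=\big(W_h+\operatorname{span}\{\chi S\}\big)\cap H_0^1(\Omega)&&\text{(cut XFEM)},\\
V_h^2&:=\big(W_h+\operatorname{span}\{\varphi_iS:|a_i|\le r_s\}\big)\cap H_0^1(\Omega)&&\text{(classic XFEM)}.
\end{align*}
The space $V_h^2$ does not involve $\chi$, and when treating it we take $\chi$ supported in $\{|x|<r_s\}$. From now on $V_h$ is one of these two spaces, and
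\begin{equation}\label{V}
V=V_h+E,\qquad E\subset H_0^1(\Omega),\qquad \dim E\le m,\qquad 0\le m\le h^{-2}.
\end{equation}
The subspace $E$ is arbitrary and may depend on the mesh.

Let $n$ be the number of vertices on $\gamma$. For lower bounds we assume one of two conditions.
\begin{itemize}
\item[(A)] Either $V_h=V_h^1$, or $V_h=V_h^2$ and $\gamma\subset\{|x|>r_s\}$.
\item[(B)] For a fixed $\Lambda\ge1$, every subsegment of $\gamma$ of length $\Lambda h$ contains the centre of a disc of radius $h/\Lambda$ lying in one triangle.
\end{itemize}
Condition (A) does not restrict the mesh, and (B) does not restrict $r_s$.

For a closed subspace $W\subset H^1_0(\Omega)$, let $R_W$ be the $a$-orthogonal projection onto $W$, and set
\[
\delta(W):=\sup_{\|z\|_X\le1}|z-R_Wz|_1^2 .
\]
Galerkin orthogonality and duality give, for $z\in X$,
\begin{equation}\label{dual}
|z-R_Wz|_1^2=(z-R_Wz,-\Delta z),\qquad \|z-R_Wz\|_0\le\delta(W)\|z\|_X .
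\end{equation}
We abbreviate $R:=R_V$, $G_h:=RG$ and $D:=G-G_h$. The operators $G_h$ and $D$ are self-adjoint on $L^2(\Omega)$. Moreover $\|D\|\le\delta(V)$ and $\|G_hg\|_1\lesssim\|g\|_0$.

\subsection{Upper error estimates of XFEM}
We use the auxiliary closed space
\[
\widetilde V_h:=V_h+\{v\in H_0^1(\Omega):v=0\text{ outside }\Sigma_{6h}\}.
\]

\begin{lem}\label{up}
We have $\delta(\widetilde V_h)\lesssim h^2$ and $\delta(V)\le\delta(V_h)\lesssim h$. For each $m$ there is a mesh-independent $E$ with $\dim E\le m$ and $\delta(V)\lesssim h^2+h/(m+1)$.
\end{lem}
\begin{proof}
We have $\chi S\in V_h^1$, $(I_h\chi)S\in V_h^2$ and $|(\chi-I_h\chi)S|_1\lesssim h\|S\|_1$. By \eqref{reg} it therefore suffices to approximate $z\in X_2$.

Take a smooth $\eta_h$, equal to $0$ on $\Sigma_{2h}$ and to $1$ outside $\Sigma_{3h}$, whose derivatives of order $k\le2$ are $O(h^{-k})$. Then $v:=I_h(\eta_hz)$ vanishes on all triangles touching $\Gamma$, so $v\in V_h$. Outside $\Sigma_{4h}$ we have $v=I_hz$. Thus $\tilde v:=v+(1-\eta_{2h})(z-v)\in\widetilde V_h$ satisfies
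\[
|z-\tilde v|_1=|\eta_{2h}(z-I_hz)|_1\lesssim h\|z\|_2,
\]
which proves the first claim.

Extend $z$ by zero. Friedrichs' inequality on discs of radius $4h$ centred on $\Gamma$ gives $\|z\|_{0,\Sigma_{3h}}\lesssim h|z|_{1,\Sigma_{4h}}$. Hence
\begin{align*}
|z-v|_1^2&\lesssim|(1-\eta_h)z|_1^2+h^2|\eta_hz|_2^2\lesssim|z|_{1,\Sigma_{4h}}^2+h^2\|z\|_2^2\\
&\lesssim h\sum_\pm\|\nabla z\|_{0,\partial Q^\pm}^2+h^2\|z\|_2^2 .
\end{align*}
The last step is the standard estimate for a boundary strip of the Lipschitz domains $Q^\pm$. The trace theorem now gives $\delta(V_h)\lesssim h$, which also settles the case $m<4$.

For $m\ge4$, divide each $\partial Q^\pm$ into $k=\lfloor m/4\rfloor$ arcs of equal length. Let $X_2^0$ consist of all $z\in X_2$ for which $\nabla z$ has mean zero on each arc. Let $E$ be its $H^2$-orthogonal complement in $X_2$, so $\dim E\le4k$. For $z\in X_2^0$, the fractional Poincar\'e inequality on the arcs yields
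\[
\|\nabla z\|_{0,\partial Q^\pm}^2\lesssim k^{-1}|\nabla z|^2_{H^{1/2}(\partial Q^\pm)}\lesssim k^{-1}\|z\|_2^2 .
\]
The component in $E$ is reproduced exactly, and the last claim follows.
\end{proof}

Sources that vanish near the crack need far fewer functions. The next proof uses local expansions joined by a partition of unity, as in \cite{BM,BL}. It also uses the local energy argument of \cite{NS}, and a scaling bound for the singular coefficient of the type found in \cite{NRC}.

\begin{lem}\label{expo}
Let $V_h=V_h^1$ and fix $\rho>0$. For each $m$ there is an $E$ with $\dim E\le m$ such that
\[
\|Dg\|_0+\|DGg\|_0\lesssim(h^2+he^{-cm})\|g\|_0
\]
for all $g\in L^2(\Omega)$ vanishing on $\Sigma_\rho$.
\end{lem}
\begin{proof}
Let $\|g\|_0=1$, and let $z$ be $Gg$ or $G^2g$. We must estimate $\|z-Rz\|_0$.

We first decompose $z$. Cover $\Gamma$ by finitely many discs $B(x^i,\rho_i/2)$ with $x^i\in\Gamma$ and $\rho_i<\rho$, such that every component of $\Omega\cap B(x^i,\rho_i)$ is a sector with vertex $x^i$. Choose $\psi_i\in C_c^\infty(B(x^i,\rho_i/2))$ and $\rho'>0$ with $\sum\psi_i=1$ on $\Sigma_{\rho'}$.

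Consider one sector, of opening $\pi/\lambda$, with coordinates $s=|x-x^i|/\rho_i$ and $\theta\in(0,\pi/\lambda)$. There $\Delta z$ is harmonic. Both $z$ and $\Delta z$ are bounded in $H^1$ and vanish on the straight sides. Separate variables for $\Delta z$, subtract from $z$ the particular solution obtained from
\[
\Delta(s^{k\lambda+2}\sin k\lambda\theta)=4\rho_i^{-2}(k\lambda+1)s^{k\lambda}\sin k\lambda\theta,
\]
and separate variables for the harmonic remainder. This gives
\[
z=\sum_{k\ge1}(b_k+b_k's^2)s^{k\lambda}\sin k\lambda\theta,\qquad|b_k|+|b'_k|\lesssim1 .
\]
Let $N$ be the number of sectors, and truncate each series after $\lfloor m/(2N)\rfloor$ terms. Multiply the truncated series by the corresponding $\psi_i$, extend by zero and add, to obtain $z_1$. Define $z_2$ in the same way from the tails, and put $z_0:=(1-\sum\psi_i)z$. Then $z=z_0+z_1+z_2$, and $z_1$ lies in a space $Z\subset X$ of dimension at most $m$ that is independent of $g$. Since $s\le1/2$ on the support of $\psi_i$,
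\[
\|z_2\|_X\lesssim e^{-cm},\qquad\|z_0\|_2+\|z_1\|_X\lesssim1 .
\]

Next set $E:=R_{\widetilde V_h}Z$. Then $V\subset\widetilde V_h$ and $Rz_1=R_{\widetilde V_h}z_1$. By \eqref{dual} and Lemma \ref{up},
\[
\|z_1-Rz_1\|_0\lesssim h^2,\qquad\|z_2-Rz_2\|_0\lesssim he^{-cm}.
\]
To treat $z_0$, let $\|v\|_X=1$ and $e:=v-Rv$, so that $\|e\|_0\lesssim h$ and $|e|_1\lesssim h^{1/2}$. As $z_0$ vanishes on $\Sigma_{\rho'}$, we have $I_hz_0\in V_h$ and
\[
|(z_0-Rz_0,\Delta v)|=|a(z_0-I_hz_0,e)|\lesssim h|e|_{1,\Omega\setminus\Sigma_{\rho'/2}} .
\]
It remains to prove
\begin{equation}\label{loc}
|e|_{1,\Omega\setminus\Sigma_{\rho'/2}}\lesssim h .
\end{equation}

Because $V\subset\widetilde V_h$, we have $Rv=v_h+K\chi S$ outside $\Sigma_{6h}$, with $v_h$ continuous and piecewise linear. Let $T$ be a triangle whose closure contains $(8h,0)$. On $T$ we have $e=(K_v-K)S+v_r-v_h$. In the seminorm $|\cdot|_{1,T}$, the distance to the affine functions is $\lesssim h$ for $v_r$ and, by scaling, $\gtrsim h^{1/2}$ for $S$. Hence $|K_v-K|h^{1/2}\lesssim|e|_1+h$, and so $|K|\lesssim1$. Thus $\bar v:=v-K\chi S$ is bounded in $H^2$ outside $\overline{\Sigma_{\rho'/8}}$, and $e=\bar v-v_h$ there.

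Finally, fix a smooth $\eta$, equal to $0$ on $\Sigma_{\rho'/4}$ and to $1$ outside $\Sigma_{\rho'/2}$. In the rest of the proof, integrals are taken over the triangles on which $\eta\not\equiv0$. There $\xi:=I_h\bar v-v_h$ satisfies
\[
|\xi-e|_1\lesssim h,\qquad\|\xi\|_0\lesssim h,\qquad\|\xi\|_1\lesssim h^{1/2}.
\]
The function $\xi_h:=I_h(\eta^2\xi)$ belongs to $V_h$, so $a(e,\xi_h)=0$. Since $\xi$ is piecewise affine, $|\eta^2\xi-\xi_h|_1\lesssim h\|\xi\|_1\lesssim h^{3/2}$. In particular $|\xi_h|_1\lesssim|\eta\xi|_1+h$. Therefore
\[
|\eta\xi|_1^2=\|\xi\nabla\eta\|_0^2+a(\xi,\eta^2\xi-\xi_h)+a(\xi-e,\xi_h)\lesssim h^2+h|\eta\xi|_1 .
\]
This gives $|\eta\xi|_1\lesssim h$, and \eqref{loc} follows.
\end{proof}

\subsection{Lower error estimates of XFEM}
The source of the lower bounds is that $V$ can represent only a few fluxes on $\gamma$.

\begin{lem}\label{lock}
Assume (A) or (B). There are a step function $\vartheta:\gamma\to\{0,\frac12,1\}$ and a subspace $Y\subset L^2(\gamma)$ with $\dim Y\le m+2n+3$ such that $Fz:=\vartheta\,\partial_2^+z+(1-\vartheta)\,\partial_2^-z$ satisfies
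\begin{equation}\label{flux}
h\,\dist_{L^2(\gamma)}(Fz,Y)^2\lesssim|z-Rz|_1^2+h^2\|z\|_X^2\qquad\forall z\in X .
\end{equation}
Under (B) we may take $\vartheta=\frac12$. If in addition $m=n=0$, we may take for $Y$ the constant functions.
\end{lem}
\begin{proof}
On $Q^\pm$, a function $v\in V_h$ is the sum of a multiple of $S$ and a function $v^\pm$ that is continuous and piecewise linear on $\mathcal T_h$. Since $v$ and $S$ vanish on $\gamma$, so does $v^\pm$.

Removing the vertices splits $\gamma$ into at most $n+1$ intervals. Fix one of them, $\sigma$, and a sign. Consider the triangles $T$ that meet $Q^\pm$ and for which $\overline T\cap\sigma$ has positive length. On each of them $v^\pm=c_Tx_2$. If $\sigma$ lies in an edge, there is only one such triangle. Otherwise they form a chain in which neighbours share a non-horizontal edge, and continuity makes all $c_T$ equal. Call the common value $c_\sigma^\pm$. There are at most $2n+2$ of these numbers.

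Divide $\gamma$ into intervals $\gamma_j$ of length between $\Lambda h$ and $2\Lambda h$, taking $\Lambda=1$ under (A). Let $\omega_j^\pm\subset Q^\pm$ be the half discs of radius $3\Lambda h$ centred at the midpoint of $\gamma_j$. They have bounded overlap and stay away from the tip. Write $\langle\cdot\rangle_B$ for the mean over $B$. For $B\subset\omega_j^\pm$ with $|B|\gtrsim h^2$, the scaled trace and Poincar\'e inequalities give
\begin{equation}\label{mean}
\|\partial_2^\pm z-\langle\partial_2z\rangle_B\|_{0,\gamma_j}^2\lesssim h|z|_{2,\omega_j^\pm}^2 .
\end{equation}
We now define a linear map $L:H_0^1(\Omega)\to L^2(\gamma)$.

Under (A), choose a triangle $T_j$ whose closure meets $\gamma_j$ in positive length. Let $B_j$ be the larger of the sets $T_j\cap Q^\pm$. On $\gamma_j$ put $Lv:=\langle\partial_2v\rangle_{B_j}$, with $\vartheta=1$ if $B_j\subset Q^+$ and $\vartheta=0$ otherwise. For $v\in V_h^1$, $Lv$ is determined linearly by the numbers $c_\sigma^\pm$ and the coefficient of $\chi S$. For $v\in V_h^2$, the singular part vanishes on $T_j$. In both cases $\dim LV_h\le2n+3$.

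Under (B), let $(t_j,0)\in\gamma_j$ be the centre of one of the discs in (B). Put $\varepsilon:=h/(2\Lambda)$ and
\[
B_j(s):=(t_j-\varepsilon,t_j+\varepsilon)\times(-s,s),\qquad A_{j,s}v:=\langle\partial_2v\rangle_{B_j(s)},\qquad0<s\le\varepsilon .
\]
The functional $A_{j,s}$ annihilates the even functions $\chi S$, $S$ and $x_1S$. Further, $A_{j,s}(x_2S)$ is the mean of $S(t,s)$ over $|t-t_j|<\varepsilon$, and $S(t,s)=\frac12s|t|^{-1/2}(1+O(s))$. So
\[
\mu_j:=A_{j,\varepsilon/2}(x_2S)/A_{j,\varepsilon}(x_2S)=\tfrac12+O(h).
\]
On $\gamma_j$ put $\vartheta=\frac12$ and $Lv:=(A_{j,\varepsilon/2}v-\mu_jA_{j,\varepsilon}v)/(1-\mu_j)$. This functional also annihilates $x_2S$. As $B_j(\varepsilon)$ lies in one triangle, it annihilates the whole singular part of any $v\in V_h$. Hence $Lv=(c_\sigma^++c_\sigma^-)/2$ on $\gamma_j$, where $\sigma$ contains $(t_j,0)$. Thus $\dim LV_h\le n+1$, and $LV_h$ consists of constants if $n=0$.

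In both cases the Cauchy--Schwarz inequality, \eqref{mean} and \eqref{reg} give
\[
\|Lv\|_{0,\gamma}^2\lesssim h^{-1}|v|_1^2,\qquad\|Lz-Fz\|_{0,\gamma}^2\lesssim h\|z\|_X^2 .
\]
Taking $v=z-Rz$ proves \eqref{flux} for any $Y\supset LV$.
\end{proof}

The domain $\Omega$ is simply connected. Fix a conformal map $\Phi$ of $\Omega$ onto the unit disc, and put $\omega:=\{|\Phi|<3/4\}$, so that $\overline\omega\subset\Omega$. The next lemma combines Lemma \ref{lock} with the dimension count familiar from Kolmogorov widths \cite{Pin}.

\begin{lem}\label{low}
Assume (A) or (B), and let $V$ be as in \eqref{V}.
\begin{itemize}
\item[(i)] There is $z\in X$ with $z\ge0$, $\|z\|_X\le1$ and $|z-Rz|_1^2\gtrsim h^2+h/(m+n+1)$.
\item[(ii)] There is $z\in X$ with $\operatorname{supp}\Delta z\subset\omega$, $\|z\|_X\le1$ and $|z-Rz|_1^2\gtrsim h^2+he^{-C(m+n)}$.
\end{itemize}
\end{lem}
\begin{proof}
We first obtain the term $h^2$. Let $M=\dim V+1\lesssim h^{-2}$. Place in $\omega$ a family of $M$ disjoint translates of a smooth nonnegative bump, scaled to radius $\asymp M^{-1/2}$. Some combination $z$ with $\|z\|_X=1$ is $a$-orthogonal to $V$. Then $|z-Rz|_1^2=|z|_1^2\asymp M^{-1}\gtrsim h^2$. The positive and negative parts of $z$ lie in the unit ball of $X$, and one of them has at least half its Ritz error. This function meets the side conditions of both (i) and (ii).

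It therefore suffices to prove (i) and (ii) with $h^2$ added to the left-hand side. One then takes the better of the two functions.

For (i), let $M=m+2n+4$. Take $M$ functions $x_2\psi((x-x^i)/s)$ with $x^i\in\gamma$ and $s\asymp1/M$, where $\psi\ge0$ is a fixed smooth bump with $\psi(0)=1$. We arrange that their supports are disjoint, lie in $Q$, and meet the $x_1$-axis only in $\gamma$. Each of these functions has $X$-norm $\asymp1$. Its image under $F$ does not depend on $\vartheta$ and has squared norm $\asymp s$. Choose a combination $z$ with $\|z\|_X=1$ and $Fz\perp Y$. Then \eqref{flux} gives $h/M\lesssim|z-Rz|_1^2+h^2$. The upper and lower halves of each bump belong to $X$ separately, because the crack separates them. So we may again pass to the positive or the negative part of $z$.

For (ii), we use that $\Phi$ extends analytically across $\gamma$ from either side, with nonzero derivative. The two sides of $\gamma$ are mapped by $t\mapsto e^{\mathrm i\phi^\pm(t)}$ onto disjoint closed arcs $A^\pm$. Fix a smooth $\zeta$ with $\zeta(\varrho)=0$ for $\varrho\le1/4$ and $\zeta(\varrho)=1$ for $\varrho\ge1/2$. For a real trigonometric polynomial $U=\sum_{|k|\le N}\hat U_ke^{\mathrm ik\phi}$, $N\ge1$, set
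\[
z_U(x):=\zeta(\varrho)\Big(\hat U_0\log\varrho+\sum_{k\ne0}\hat U_k\frac{\varrho^k-\varrho^{-k}}{2k}e^{\mathrm ik\phi}\Big),\qquad\varrho e^{\mathrm i\phi}=\Phi(x).
\]
The expression in parentheses is harmonic for $\varrho>0$. At $\varrho=1$ it vanishes and has radial derivative $U$. By conformal invariance, $z_U\in X$ and $\operatorname{supp}\Delta z_U\subset\omega$. Moreover
\begin{equation}\label{zU}
\|z_U\|_X\le e^{CN}\|U\|_\infty,\qquad|\partial_2^\pm z_U(t)|\asymp|U(\phi^\pm(t))| .
\end{equation}
Exchanging the sides if necessary, assume that $\vartheta\ge\frac12$ on at least half of $\gamma$. Fix a real trigonometric polynomial $\tau$ with $\tau\ge2$ on $A^+$ and $|\tau|\le1$ on $A^-$.

Let $M=m+n+2$, and let $U_*$ be a real trigonometric polynomial of degree at most $M$ with $\|U_*\|_\infty=1$. The Tur\'an--Nazarov inequality \cite{Naz} states that
\[
\|U_*\|_\infty\le(C_0/|A|)^{2M}\sup_A|U_*|
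\]
for every set $A$ of positive measure in the circle, with an absolute constant $C_0$. So $\{|U_*|\le\varepsilon^{2M}\}$ has measure at most $C_0\varepsilon$. For a small fixed $\varepsilon$, it follows that both $\vartheta\ge\frac12$ and $|U_*\circ\phi^+|>\varepsilon^{2M}$ hold on at least a quarter of $\gamma$. On this set, by \eqref{zU}, the polynomial $U:=\tau^{\ell M}U_*$ satisfies
\[
|Fz_U|\ge c(2^\ell\varepsilon^2)^M-C\ge1,
\]
where $\ell$ is a large integer independent of $M$ and $U_*$.

Since $2M+1>\dim Y$, we can choose $U_*$ so that $Fz_U\perp Y$. Then $\dist(Fz_U,Y)\gtrsim1$, while $\|z_U\|_X^2\le e^{CM}$. For $z:=z_U/\|z_U\|_X$, estimate \eqref{flux} gives $he^{-CM}\lesssim|z-Rz|_1^2+h^2$.
\end{proof}

\section{Discrete optimal control problem}
\subsection{Discrete optimality conditions}
Variational discretization \cite{Hinze} replaces $G$ by $G_h$ and keeps the set of admissible controls. The discrete problem has a unique solution, characterized by
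\begin{equation}\label{dopt}
y_h=G_h(u_h+f),\qquad p_h=G_h(y_h-y_d),\qquad u_h=P(-p_h/\alpha).
\end{equation}
For $m=0$ this is the scheme of \cite{WYX}. Write $w:=u-u_h$. Subtracting \eqref{dopt} from \eqref{opt} gives
\begin{equation}\label{id}
y-y_h=(y-Ry)+G_hw,\qquad p-p_h=(p-Rp)+G_h(y-y_h).
\end{equation}

\subsection{Error estimates}
The first two estimates of the following lemma are the usual ones for variational discretization \cite{Hinze,WYX}.

\begin{lem}\label{basic}
Let $\|y\|_X+\|p\|_X\lesssim1$. Fix $\kappa>0$, and put $\Omega_\kappa:=\{u_0+\kappa\le u\le u_1-\kappa\}$. Then
\begin{gather}
\|w\|_0^2\lesssim\|Dw\|_0+\|DG_hw\|_0,\label{b1}\\
\|w\|_0+\|y-y_h\|_0+\|p-p_h\|_0+|y-y_h|_1^2+|p-p_h|_1^2\lesssim\delta(V)\lesssim h,\label{b2}\\
\|p-p_h\|_{0,\{|p-p_h|>\alpha\kappa\}}\lesssim h^3,\label{b3}\\
\|p-p_h\|_{0,\Omega_\kappa}\lesssim\|w\|_0+h^3.\label{b4}
\end{gather}
\end{lem}
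\begin{proof}
As $P$ is the projection onto a convex set, $\alpha\|w\|_0^2\le-(p-p_h,w)$. By \eqref{id} and self-adjointness,
\[
(p-p_h,w)=(y-y_d,Dw)+(u+f,DG_hw)+\|G_hw\|_0^2 .
\]
This proves \eqref{b1}, and hence $\|w\|_0\lesssim\delta(V)$. The rest of \eqref{b2} follows from \eqref{id}, \eqref{dual} and Lemma \ref{up}.

The square of the left side of \eqref{b3} is at most
\[
(\alpha\kappa)^{-10}\|p-p_h\|_{L^{12}}^{12}\lesssim|p-p_h|_1^{12}\lesssim h^6 .
\]
At points of $\Omega_\kappa$ where $|p-p_h|\le\alpha\kappa$, we have $|p-p_h|=\alpha|w|$. So \eqref{b3} implies \eqref{b4}.
\end{proof}

Our first theorem treats the unmodified methods with fixed data. It describes a pollution effect, comparable to the one caused by a re-entrant corner \cite{Wah}.

\begin{thm}\label{th1}
Let $V=V_h^1$ or $V=V_h^2$, with any $r_s>0$, on meshes satisfying (B) and $n=0$. Suppose that at least one of $\partial_2^+y+\partial_2^-y$ and $\partial_2^+p+\partial_2^-p$ is not constant on $\gamma$. Then
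\[
|y-y_h|_1+|p-p_h|_1\asymp h^{1/2},\qquad\|y-y_h\|_0+\|p-p_h\|_0\asymp h .
\]
If moreover $\{u_0<u<u_1\}$ has positive measure, then
\[
\|u-u_h\|_0\asymp h .
\]
Here the constants and $h_0$ depend on the data. The hypothesis on the fluxes holds for an open dense set of $(f,y_d)\in L^2(\Omega)^2$.
\end{thm}
\begin{proof}
The upper bounds are \eqref{b2}. Let $z\in\{y,p\}$ have a nonconstant flux sum. Lemma \ref{lock} and \eqref{dual} give
\begin{equation}\label{en}
(z-Rz,-\Delta z)=|z-Rz|_1^2\gtrsim h .
\end{equation}
As $Rz$ is the best approximation from $V$, the lower bound in $H^1$ follows. Also $\|z-Rz\|_0\gtrsim h$. Together with \eqref{id} and $\alpha\|w\|_0\le\|p-p_h\|_0$, this gives the lower bound for $\|y-y_h\|_0+\|p-p_h\|_0$.

For the control, suppose that $\|w\|_0/h\to0$ along a sequence of meshes with $h\to0$. By \eqref{b2} we may assume that
\[
(y-y_h)/h\rightharpoonup\hat y,\qquad(p-p_h)/h\rightharpoonup\hat p\qquad\text{in }L^2(\Omega).
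\]
Since $\|G-G_h\|\to0$, the identities \eqref{id} yield
\begin{equation}\label{weak}
(y-Ry)/h\rightharpoonup\hat y,\qquad(p-Rp)/h\rightharpoonup\hat p-G\hat y .
\end{equation}
For fixed $v\in X$ and $\psi\in C_c^\infty(\Omega)$, and for small $h$, we have $I_h\psi\in V$ and
\[
|(v-Rv,\Delta\psi)|=|a(v-Rv,\psi-I_h\psi)|=O(h^{3/2}).
\]
Hence both limits in \eqref{weak} are harmonic. Thus $-\Delta\hat p=\hat y$ and $\Delta^2\hat p=0$, so $\hat p$ is real analytic in the connected set $\Omega$.

Choose $\kappa>0$ with $|\Omega_\kappa|>0$. By \eqref{b4}, $\hat p=0$ a.e. on $\Omega_\kappa$. Therefore $\hat p=\hat y=0$ in $\Omega$, and \eqref{weak} contradicts \eqref{en}.

Finally, the pairs $(y,p)$ for which both flux sums are constant form a proper closed subspace of $X^2$. The last assertion follows from Remark \ref{data}.
\end{proof}

We now optimize over the added functions. For a fixed $b>0$ define
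\[
\mathcal E_u(h,m):=\inf_{\substack{E\subset H_0^1(\Omega)\\ \dim E\le m}}\ \sup_{\|f\|_0+\|y_d\|_0\le b}\|u-u_h\|_0 ,
\]
and define $\mathcal E_y(h,m)$ in the same way with $\|y-y_h\|_0$.

\begin{thm}\label{th2}
Let $u_0<u_1$ be real constants, and let $b\ge b_0$, where $b_0$ depends only on $Q,\alpha,u_0,u_1$. Assume (A) or (B), and let $0\le m\le h^{-2}$. The following hold, with constants that may depend on $b$.
\begin{itemize}
\item[(i)] The state satisfies
\[
h^2+\frac h{m+n+1}\lesssim\mathcal E_y(h,m)\lesssim h^2+\frac h{m+1}.
\]
\item[(ii)] If $0\in[u_0,u_1]$, then $\mathcal E_u(h,m)$ satisfies the same two bounds.
\item[(iii)] If $0\notin[u_0,u_1]$, then
\[
\mathcal E_u(h,m)\gtrsim h^2+he^{-C(m+n)} .
\]
If in addition $V_h=V_h^1$, then
\[
\mathcal E_u(h,m)\lesssim h^2+he^{-cm}.
\]
\end{itemize}
\end{thm}
\begin{proof}
All admissible data give $\|y\|_X+\|p\|_X\lesssim1$. So the upper bounds in (i) and (ii) follow from \eqref{b2} and Lemma \ref{up}. For the lower bounds we fix any $E$ and construct problems through Remark \ref{data}. Their data will be bounded in terms of $Q,\alpha,u_0,u_1$ alone, and this determines $b_0$.

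We first prove the lower bound in (i). Take $z$ from Lemma \ref{low}(i), and let $(y,p)=(z,0)$. By \eqref{id}, $\alpha\|w\|_0\le\|p_h\|_0\lesssim\|y-y_h\|_0$. Then \eqref{dual} and \eqref{id} give
\[
|z-Rz|_1^2\le\|z-Rz\|_0\lesssim\|y-y_h\|_0 .
\]

For the other lower bounds we take $(y,p)=(0,-\alpha q)$ with $q\in X$, and write $q_h:=-p_h/\alpha$. By \eqref{id}, the function $\xi:=Rq-q_h$ equals $-G_h^2w/\alpha$. Hence
\begin{equation}\label{xi}
\|\xi\|_1\lesssim\|w\|_0 .
\end{equation}

Secondly, consider (ii). Take $z\ge0$ from Lemma \ref{low}(i). By \eqref{hold}, for a suitable sign and a small fixed $\varepsilon>0$, the function $q=\pm\varepsilon z$ takes its values in $[u_0,u_1]$. Then $u=q$. Since $P(0)=0$, we have $u_h=P(q_h)\in H_0^1(\Omega)$. At almost every point, $\nabla(q_h-u_h)$ equals either $0$ or $\nabla q_h$. As $4\nabla q_h\cdot\nabla q\ge-|\nabla(q-q_h)|^2$, we obtain
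\[
a(q_h-u_h,q)\ge-\tfrac14|q-q_h|_1^2=-\tfrac14|q-Rq|_1^2-\tfrac14|\xi|_1^2 .
\]
It follows that
\[
(w,-\Delta q)=a(q-q_h,q)+a(q_h-u_h,q)\ge\tfrac34|q-Rq|_1^2+a(\xi,q)-\tfrac14|\xi|_1^2 .
\]
By \eqref{xi} and $\|w\|_0\lesssim1$, this gives $|z-Rz|_1^2\lesssim\|w\|_0$, which proves (ii).

Thirdly, we prove the lower bound in (iii). Take $z$ from Lemma \ref{low}(ii), and put $\kappa:=(u_1-u_0)/4$. Fix $q_*\in C_c^\infty(\Omega)$ equal to $(u_0+u_1)/2$ on $\omega$. By \eqref{hold} there is a fixed $\varepsilon>0$ with $\varepsilon|z|\le\kappa$. For each of the two choices $q=q_*\pm\varepsilon z$ we have $\omega\subset\Omega_\kappa$. Let $w_\pm$ be the corresponding control errors. By \eqref{b4} and \eqref{xi},
\[
\|q-Rq\|_{0,\omega}\lesssim\|w_\pm\|_0+h^3 .
\]
Taking the difference of the two choices, and using \eqref{dual} with $\operatorname{supp}\Delta z\subset\omega$, we get
\[
h^2+he^{-C(m+n)}\lesssim|z-Rz|_1^2\le\|z-Rz\|_{0,\omega}\lesssim\|w_+\|_0+\|w_-\|_0+h^3 .
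\]
For small $h$ the last term is absorbed by the left-hand side.

Finally, we prove the upper bound in (iii). Now put $\kappa:=\frac12\dist(0,[u_0,u_1])$, so that $P$ is constant on $[-2\kappa,2\kappa]$. By \eqref{hold} there is $\rho>0$ such that $|p|\le\alpha\kappa$ on $\Sigma_\rho$ for all admissible data. Take $E$ from Lemma \ref{expo} for this $\rho$. On $\Sigma_\rho$, the error $w$ vanishes wherever $|p-p_h|\le\alpha\kappa$. Since $\alpha|w|\le|p-p_h|$, estimate \eqref{b3} gives $\|w\|_{0,\Sigma_\rho}\lesssim h^3$.

We have $DG_h=DG-D^2$ and $\|D\|\lesssim h$. Apply Lemma \ref{expo} to the part of $w$ outside $\Sigma_\rho$, and insert the result in \eqref{b1}. This yields
\[
\|w\|_0^2\lesssim(h^2+he^{-cm})\|w\|_0+h^4,
\]
and hence $\|w\|_0\lesssim h^2+he^{-cm}$.
\end{proof}

\begin{rem}
Let $n$ be bounded, and let $C_*$ be a sufficiently large constant. By Theorem \ref{th2}, the least $m$ for which $\mathcal E_y$, or $\mathcal E_u$, is at most $C_*h^2$ has the order shown in the table of Section 1. For general $n$, second order requires $m+n\gtrsim1/h$ in cases (i) and (ii). Up to a constant, this is the number of vertices that a fitted mesh places on the crack.
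\end{rem}

\begin{rem}
In Lemma \ref{expo}, only \eqref{loc} uses $V_h=V_h^1$. Replacing it by $|e|_1\lesssim h^{1/2}$ gives $\mathcal E_u\lesssim h^{3/2}+he^{-cm}$ for the classic XFEM in case (iii). We have not proved that logarithmically many functions give order $h^2$ for that method.
\end{rem}

\section{Examples}
Let $Q=(-1,1)^2$. Divide it into $N\times N$ equal squares with $N$ odd, and halve each square by a diagonal. Meshes of this type are used for the crack problems in \cite{WYX}. The crack follows the midline of a row of squares, so $n=0$ and (B) holds with $\Lambda=8$.

\begin{example}
A polynomial state and co-state.
\end{example}
Take $\alpha=1$, $u_1=-u_0=\frac15$ and
\[
y=p=x_2(1-x_1^2)(1-x_2^2),
\]
with data as in Remark \ref{data}. Then $\partial_2^+y+\partial_2^-y=2(1-x_1^2)$ is not constant, and the constraints are inactive near $\partial\Omega$. By Theorem \ref{th1}, both methods give $\|u-u_h\|_0\asymp N^{-1}$, for every $r_s$. The same holds after adding any multiples of $\chi S$ to $y$ and $p$, since even functions do not change the flux sums.

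\begin{example}
Nonnegative and strictly positive controls.
\end{example}
Use the cut XFEM, with data in a sufficiently large ball. For the constraint $0\le u\le1$, a uniform control error $O(N^{-2})$ needs order $N$ added functions. For the constraint $\varepsilon\le u\le1$, with any fixed $\varepsilon\in(0,1)$, order $\log N$ functions are necessary and sufficient. With that many functions, the worst-case state error is still $\gtrsim(N\log N)^{-1}$.

\begin{rem}
The computations in \cite[Examples 6.1 and 6.2]{WYX} show second order convergence. They do not conflict with Theorem \ref{th1}, because their exact state $\sqrt r\sin(\theta/2)-r^2/4$ does not vanish on the crack. With $\theta\in(-\pi,\pi)$, their state and co-state both have zero normal derivative there, which is the boundary condition treated in \cite{NRC}. Our results do not affect the estimates of \cite{WYX} on meshes fitted to the whole boundary.
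\end{rem}

\end{document}
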